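# Neural Networks with Quadratic VC-Dimension in Every Open Set of Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the VC-dimension of a smooth neural network whose weights are confined to an open set. For $4\le L\le W/1500$ we construct an architecture with at most $W$ weights and $L$ layers whose VC-dimension is $\Omega(WL\log(W/L))$ in *every* nonempty open set of weights. The largest $L$ gives $\Omega(W^2)$. The inputs are unrestricted, and each unit has an input of its own. The activation may be tanh, any other $C^1$ function with an exponential tail, or a nonconstant $C^1$ piecewise polynomial that is constant on a half-line. In the last case the quadratic bound is optimal.

For ordinary two layer tanh networks and gaussian radial basis functions with $k\ge5$ hidden units and $n\ge 2k$ unrestricted inputs, we obtain $\Omega(W\log k)$ in every open set in which a decision boundary exists. These results also give lower bounds on the learning curve of a single target under a single distribution.

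When the open set contains the origin, the inputs can be arbitrarily small too. In that setting, sufficiently wide and deep fully connected networks with a nonpolynomial analytic activation have VC-dimension $\Omega(WL\log(W/L))$.

## 1 Introduction

Training often explores only a small part of the weight space of a network. Weight decay keeps the weights near the origin, and fine tuning keeps them near a vector found earlier. On a small set of weights a smooth network is close to its linearization in the weights. One might therefore expect it to be no harder to learn than a linear class with the same number of parameters. In the PAC framework, this is a question about the VC-dimension.

**Definition 1** *A class of $\{0,1\}$-valued functions* shatters *a finite set $S$ if its restrictions to $S$ include all $2^{|S|}$ labellings. Its* VC-dimension *is the supremum of the sizes of the sets it shatters.*

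With unrestricted weights, the VC-dimension can be much larger than the number of weights $W$. Networks of constant depth reach $\Omega(W\log W)$ [Sakurai 1993, Maass 1994], and deep sigmoidal networks reach $\Omega(W^2)$ [Koiran and Sontag 1997]. With $L$ layers there are lower bounds of $\Omega(WL)$ [Bartlett *et al.* 1998] and, for piecewise linear activations, $\Omega(WL\log(W/L))$ [Bartlett *et al.* 2019]. Upper bounds include $O(W^4)$ for tanh [Karpinski and Macintyre 1997] and $O(W^2)$ for piecewise polynomial activations [Goldberg and Jerrum 1995]. Each of these lower bounds uses specially chosen weights to build gates that decode stored information.

Restricted weights were considered in [Lee *et al.* 1995]. That paper proves a bound of $\Omega(W)$ for two layer tanh networks with weights and inputs in arbitrarily small neighbourhoods of the origin. It asks whether a bound proportional to $W$ also holds in open sets of weights away from the origin, provided that decision boundaries exist. Its method rests on the rank of a Jacobian matrix, as does the related work in [Erlich *et al.* 1997, Madden and Thrampoulidis 2023]. This rank is at most $W$, and we know of no published superlinear bound that holds in every open set.

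We show that, on unrestricted inputs, the growth rates quoted above survive confinement to an arbitrary open set. For two layer tanh networks with $k\ge5$ hidden units and $n\ge2k$ inputs, we answer the question of Lee *et al.* with the bound $\Omega(W\log k)$ (Theorem 6). Theorem 7 gives the same bound for gaussian radial basis functions.

Our main result (Theorem 10 and Corollary 11) gives $\Omega(WL\log(W/L))$, and so $\Omega(W^2)$, in every open set of weights of a particular multilayer architecture. The architecture has an input attached to each unit, and it is fixed before the open set is chosen. The open set may force all weights to be tiny, or all to be positive so that the network is monotone. Only the first layer weights have to move.

Finally, we return to the setting of Lee *et al.*, with both weights and inputs near the origin. There we obtain $\Omega(WL\log(W/L))$ for fully connected layered networks with nonpolynomial analytic activations (Theorem 14).

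The multilayer proofs follow the plan of [Koiran and Sontag 1997, Bartlett *et al.* 1998, Bartlett *et al.* 2019], in which a weight stores many bits and each stage extracts a few. The idea that inputs or offsets can program a frozen network appears in [Elsayed *et al.* 2019, Williams *et al.* 2025]. What is needed here is a way to extract bits when an adversary chooses the signs and sizes of all the weights. We do this with maps of the plane that are many-to-one on arbitrarily small sets. They are made by adding an oscillating term to a dominant monotone term, a device reminiscent of [Smale 1976].

## 2 Parametrized Function Classes

**Definition 2** *Let $f:\mathbf R^W\times X\to\mathbf R$ be continuous and let $A\subset\mathbf R^W$. Write $F_A$ for the class of indicator functions of the sets $\{x\in X:f(a,x)>0\}$, $a\in A$. The* boundary *of $a$ is $\{x\in X:f(a,x)=0\}$. We say that $A$* strictly shatters *$x_1,\dots,x_N$ if for every $s\in\{\pm1\}^N$ some $a\in A$ has $s_jf(a,x_j)>0$ for all $j$.*

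In that case $\mathrm{VCdim}(F_A)\ge N$. Strict shattering consists of finitely many strict inequalities, so it is preserved by sufficiently good pointwise approximation. Except in Section 4.2, $X$ is the whole input space. The letter $c$ denotes a positive absolute constant, not always the same one.

The following observation shows that inputs can both set the offsets of a layer and magnify small changes in its weights.

**Lemma 3** *Let $v_1,\dots,v_k\in\mathbf R^n$ be linearly independent, let $E$ be the orthogonal complement of their span, and let $b,\theta\in\mathbf R^k$. There is an $x_\theta\in\mathbf R^n$ such that*
$$(v_i+\eta u_i)\cdot(x_\theta+y/\eta)+b_i=\theta_i+u_i\cdot y$$
*for all $i$, all $u_i,y\in E$ and all $\eta>0$.*

**Proof.** Take $x_\theta$ in the span of the $v_i$ with $v_i\cdot x_\theta=\theta_i-b_i$. $\square$

The usual PAC lower bound chooses a new distribution for each sample size. A bound that holds in every open set gives more, because it can be applied again after any finite number of labels has been fixed. The proof below is the tree argument of [Antos and Lugosi 1998, Bousquet *et al.* 2023]. In the terminology of the second paper, the hypothesis implies that the VCL dimension is at least $N$.

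**Lemma 4** *Let $A$ be open and nonempty, and suppose that every nonempty open subset of $A$ strictly shatters some $N\ge1$ points. For every learning algorithm there are a target $a\in A$ and a distribution on $X$ such that the expected error after $m$ examples is at least $N/(20m)$ for infinitely many $m$.*

**Proof.** Start with an open ball in $A$ and $N$ points that it strictly shatters. For each labelling, choose a smaller open ball whose closure lies in the first ball and produces that labelling. Repeat this inside each new ball. A sequence $\tau=(\tau_1,\tau_2,\dots)$ of labellings then determines $N$ points at each level $j$, which depend only on $\tau_1,\dots,\tau_{j-1}$. By compactness, some target in $A$ labels every level according to $\tau$.

For $j\ge2$, spread mass $p_j=(2N)^{-j}/4$ uniformly over level $j$, and give the remaining mass to level 1. Put $m_j=N/(4p_j)$. Let $e_j(\tau)\le p_j$ be the expected mass of the level $j$ points misclassified after $m_j$ examples.

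Choose all the signs in $\tau$ independently and uniformly. Since $\sum_{i>j}p_i\le p_j/N$, the sample misses both a given point of level $j$ and all deeper levels with probability at least $1-2m_jp_j/N=1/2$. On this event, the label of that point is independent of the point and the sample. Hence $\mathbf E\,e_j\ge p_j/4$. The reverse Fatou lemma gives a $\tau$ with $\limsup_j e_j(\tau)/p_j\ge1/4$. For this $\tau$ we have $e_j\ge p_j/5=N/(20m_j)$ infinitely often. $\square$

In Section 3 we use the following result of [Csikós *et al.* 2019].

**Theorem 5** *For $d\ge4$ and $r\ge2$, unions of $r$ half-spaces in $\mathbf R^d$ have VC-dimension at least $c\,dr\log r$. The same holds for intersections.*

On a finite set we may assume that no point lies on a bounding hyperplane.

## 3 Two Layer Neural Networks

### 3.1 Tanh Activation Function

Consider the network
$$f(a,x)=w_0+\sum_{i=1}^k w_i\tanh(v_i\cdot x+b_i),\qquad x\in\mathbf R^n,$$
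which has $W=k(n+2)+1$ weights.

**Theorem 6** *Let $k\ge5$ and $n\ge k+5$. Let $A$ be an open set of weights, some member of which has a nonempty boundary. Then $A$ strictly shatters at least $c(n-k)k\log k$ points. In particular, $\mathrm{VCdim}(F_A)\ge cW\log k$ if $n\ge2k$.*

**Proof.** If $f(a,\cdot)$ has a zero, then either $|w_0|<\sum_{i\ge1}|w_i|$ or all of $w_0,\dots,w_k$ vanish. In both cases $A$ contains a vector satisfying this strict inequality. After a perturbation, we may also assume that the $v_i$ are independent, that no $w_i$ is zero, and that no sum $w_0\pm w_1\pm\dots\pm w_k$ is zero.

Pass from the smallest of these sums to the largest by changing one sign at a time. At some step, say at the sign of $w_j$, the sum becomes positive. Hence there are signs $s_i$ for $i\ne j$, and a number $\theta_j$, such that
$$0<w_0+\sum_{i\ne j}w_is_i+w_j\tanh\theta_j<2\min_{i\ge1}|w_i|. \tag{1}$$
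We could equally make this expression slightly negative. At least $\lfloor k/2\rfloor$ of the numbers $w_is_i$ have a common sign; let $I$ index them. Replacing $f$ by $-f$ if necessary, we may assume that they are positive and that (1) holds.

Now apply Lemma 3. For $i\notin I$ take $u_i=0$, and if also $i\neq j$ take $\theta_i$ to be a large multiple of $s_i$. For $i\in I$ take $\theta_i=0$, and let $u_i$ be a large multiple of $s_ih_i$, where $h_i\in E$ is arbitrary. In the limit, the output equals the expression in (1) minus $2|w_i|$ for each $i\in I$ with $h_i\cdot y<0$. It is positive if $h_i\cdot y>0$ for all $i\in I$, and negative otherwise.

Writing $y=(1,y')$ in an orthonormal basis of $E$, we obtain every intersection of $|I|$ half-spaces in $\mathbf R^{n-k-1}$ on any given finite set. Take the shattered set from Theorem 5. Only finitely many choices of the $u_i$ are needed, so all the weight vectors lie in $A$ when $\eta$ is small. $\square$

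Every weight vector near the one chosen in the proof has a nonempty boundary, so Lemma 4 applies as well.

### 3.2 Radial Basis Functions

A $k$-term gaussian radial basis function is $f(a,x)=\sum_{i=1}^kw_ie^{-\|x-c_i\|^2}$, with $W=k(n+1)$ parameters. For $s\in\{\pm1\}^k$, let $V_s(n)$ be the VC-dimension of the class on $\mathbf R^n$ under the sole restriction that $s_iw_i>0$ for all $i$. Any further confinement to an open set costs at most $k+1$ input dimensions.

**Theorem 7** *Let $n\ge k+2$, let $s$ contain both signs, and let $A$ be a nonempty open set of parameters on which $s_iw_i>0$ for all $i$. Then*
$$V_s(n-k-1)\le\mathrm{VCdim}(F_A)\le V_s(n).$$
*If $k\ge3$ and $n\ge k+5$, then $A$ strictly shatters at least $c(n-k)k\log k$ points.*

**Proof.** The upper bound is immediate. Removing the common factor $e^{-\|x\|^2}$ shows that $V_s(d)$ is the VC-dimension of the thresholded sums
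$$\sum_{i=1}^k s_i\exp(\beta_i+h_i\cdot y'),\qquad y'\in\mathbf R^d, \tag{2}$$
with unrestricted $\beta_i$ and $h_i$. Shattering by these sums can be made strict by slightly enlarging a negative term.

Fix a member of $A$, and an $(n-k)$-dimensional subspace $E$ orthogonal to its centres. Move the centres to $c_i+\eta u_i$ and put $x=y/(2\eta)$, where $u_i,y\in E$. Then
$$e^{\|x\|^2}f=\sum_{i=1}^k w_i\exp\left(-\|c_i\|^2-\eta^2\|u_i\|^2+u_i\cdot y\right).$$
With $y=(1,y')$, every sum (2) with $d=n-k-1$ is a limit of such functions as $\eta\to0$. This proves the lower bound.

For the last claim, set one term of the less frequent sign in (2) equal to $\pm1$, and make the other terms of that sign negligible. Multiply the exponents of the remaining terms by a large constant. The result is an arbitrary union of at least $k/2$ half-spaces, or its complement, and Theorem 5 applies. $\square$

## 4 Multilayer Neural Networks

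A hidden unit applies the activation $\sigma$ to an offset plus a weighted sum of its predecessors. The output unit is affine. Offsets count as weights.

### 4.1 Arbitrary Open Sets of Weights

**Definition 8** *A $C^1$ function $\sigma:\mathbf R\to\mathbf R$ is* admissible *if it, or its reflection $t\mapsto\sigma(-t)$, satisfies one of the following conditions.*

1. *For some $\kappa>0$, the product $e^{\kappa t}\sigma'(t)$ has a finite nonzero limit as $t\to+\infty$.*
2. *It is a nonconstant piecewise polynomial with finitely many pieces, and is constant on a right half-line.*

Examples are tanh, the standard sigmoid, $\log(1+e^t)$ and $\max(t,0)^2$. Reflecting $\sigma$ amounts to negating the incoming weights and offsets of the hidden units, which takes open sets to open sets. We therefore assume that $\sigma$ itself satisfies one of the conditions. It then has a finite limit $\sigma_\infty$ at $+\infty$. By the intermediate value theorem, $\sigma'$ takes all sufficiently small values of some fixed sign.

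**Definition 9** *Let $d,q,T\ge1$ and $D=2^q$. The architecture $\mathcal N(d,q,T)$ has $d$* data inputs *and $T$ stages.*

1. *Each stage has five units called* rails. *The rails of stage 1 receive all the data inputs.*
2. *Each rail feeds $8D$ units of its own, called* readers.
3. *Each reader feeds six units of its own, called* relays. *Five of these feed the five rails of the next stage, one each. The sixth, the* output relay, *feeds the output unit.*
4. *Every unit, including the output unit, also receives a* control input *that goes to no other unit.*

*To keep the stages uniform, we include five rails after stage $T$, which feed nothing.*

There are $3T+1$ layers, $280DT+5T+6$ units, and $520DT$ connections between units. Each unit also has an offset and a control weight, so there are at most $5d+1100DT$ weights.

**Theorem 10** *If $\sigma$ is admissible, then every nonempty open set of weights of $\mathcal N(d,q,T)$ strictly shatters $dqT$ points of the unrestricted input space.*

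**Corollary 11** *Let $4\le L\le W/1500$. There is an architecture with at most $W$ weights and $L$ layers such that, for every admissible activation and every nonempty open set of weights $A$,*
$$\mathrm{VCdim}(F_A)\ge cWL\log(W/L)$$
*on unrestricted inputs. Moreover, for every learning algorithm there are a target in $A$ and a distribution under which the expected error after $m$ examples is at least $cWL\log(W/L)/m$ for infinitely many $m$.*

**Proof.** Take $T=\lfloor(L-1)/3\rfloor$ and $d=\lfloor W/10\rfloor$, and let $D\ge2$ be the largest power of two with $1100DT\le W/2$. Apply Theorem 10 and Lemma 4. $\square$

For $L=\lfloor W/1500\rfloor$ the bound is $\Omega(W^2)$. With a fixed piecewise polynomial activation, every architecture has VC-dimension $O(W^2)$ [Goldberg and Jerrum 1995] and $O(WL\log W+WL^2)$ [Bartlett *et al.* 1998], even for unrestricted weights. For admissible activations of this kind, Corollary 11 is therefore optimal both when $L=\Theta(W)$ and when $L=O(\log W)$.

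To prove Theorem 10, we first show that readers can produce signals that are very weak but far from linear.

**Lemma 12** *Let $Z\subset\mathbf R^2$ be open and nonempty. Let $\lambda_1,\dots,\lambda_D$ be distinct nonzero numbers of one sign, and let $\lambda_0\ne0$. Put*
$$h_0(z)=\sigma(\theta_0+\lambda_0z_2),\qquad h_b(z)=\sigma(\theta_b+\lambda_bz_1)\quad(1\le b\le D).$$
*There is a closed rectangle $B=B_1\times B_2$, and a sequence of choices of the offsets $\theta_b$, an affine injection $\zeta\mapsto z$ of $B$ into $Z$, and a number $\varepsilon>0$, along which $\varepsilon\to0$ and*
$$(h_b-\sigma_\infty)/\varepsilon\to g_b\quad\text{in }C^1(B),\qquad 0\le b\le D.$$
*The limits have the following properties.*

1. *The function $g_0$ depends only on $\zeta_2$, and its derivative never vanishes.*
2. *The functions $g_1,\dots,g_D$ depend only on $\zeta_1$. There are $D$ interior points of $B_1$ at which members of $V=\mathrm{span}(1,g_1,\dots,g_D)$ take arbitrary prescribed values, and at all of which some one member of $V$ has simple zeros.*

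**Proof.** Suppose that condition 1 of Definition 8 holds. Take $B\subset Z$ and $z=\zeta$. Give all the offsets a common value $\theta\to\infty$, and let $\varepsilon=e^{-\kappa\theta}$. Then $g_0$ is a nonzero multiple of $e^{-\kappa\lambda_0\zeta_2}$, and $g_b$ is a nonzero multiple of $e^{-\kappa\lambda_b\zeta_1}$ for $b\ge1$. By Rolle's theorem, a nontrivial combination of $D+1$ distinct exponentials has at most $D$ zeros, counted with multiplicity. Any $D$ distinct interior points therefore have the required properties.

Suppose that condition 2 holds, and let $[t_0,\infty)$ be the largest half-line on which $\sigma$ is constant. For small $|t|$, the difference $\sigma(t_0-t)-\sigma_\infty$ is a nonzero polynomial in $t_+=\max(t,0)$, whose lowest term has some degree $r\ge2$. Take $B=[0,D]\times[1,2]$, fix $z^*\in Z$, and put
$$z=z^*-\eta\,(\mathrm{sgn}(\lambda_1)\zeta_1,\ \mathrm{sgn}(\lambda_0)\zeta_2),\qquad\varepsilon=\eta^r,\qquad\eta\to0^+.$$
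Choose the offsets so that the arguments of $\sigma$ are $t_0-\eta|\lambda_0|\zeta_2$ for $b=0$ and $t_0-\eta|\lambda_b|(\zeta_1-b+1)$ for $b\geq1$. The limits are nonzero multiples of $\zeta_2^r$ and $(\zeta_1-b+1)_+^r$.

For any points $\xi_p\in(p-1,p]$, $1\le p\le D$, the matrix $(g_b(\xi_p))_{b,p\ge1}$ is triangular and nonsingular. Also $g_b(0)=0$ for $b\ge1$. So some member of $V$ equals $(-1)^p$ at $p=0,\dots,D$. It has only finitely many critical values. After subtracting a noncritical value in $(-1,1)$, it has a simple zero in each interval $(p-1,p)$. These zeros are the required points. $\square$

**Proof of Theorem 10.** Choose a vector in the open set $A$ with no zero weight, and with distinct weights from each rail to its readers. Freeze all weights at these values, except those leaving the data inputs.

*Step 1: reduction to a choice of offsets.* The control weights are nonzero, so the control inputs can give each unit any effective offset. Let $\Phi(\theta,y)$ be the output when the effective offsets are $\theta$ and the data inputs contribute $y\in\mathbf R^5$ to the first rails. It suffices to find offset vectors $\theta^1,\dots,\theta^{qT}$ and vectors $y(s)$ such that
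$$s_j\,\Phi(\theta^j,y(s))>0\qquad\text{for all }j\text{ and all }s\in\{\pm1\}^{qT}. \tag{3}$$

To see this, let $v_i\in\mathbf R^5$ be the chosen weights leaving data input $i$. Define the input $x_{ij}$ as follows. Data input $i$ is $1/\eta$, the other data inputs are zero, and the controls produce $\theta^j$ while cancelling the contribution $v_i/\eta$. If each $v_i$ is changed to $v_i+\eta y(s^i)$, the output at $x_{ij}$ is $\Phi(\theta^j,y(s^i))$. The labellings $s^1,\dots,s^d$ can be chosen independently. For small $\eta$, all of the finitely many resulting weight vectors lie in $A$.

In proving (3), we may *switch off* a hidden unit by giving it the offset $+\infty$, so that it outputs the constant $\sigma_\infty$. Since (3) is a finite set of strict inequalities, large finite offsets can be substituted at the end.

*Step 2: choice of active units.* We select two *active* rails in each stage, working backwards from any two of the rails after stage $T$. The three *targets* of a stage are the two active rails of the next stage, numbered 1 and 2, and the output unit, numbered 3. Let $\rho_{ib}$ be the product of the two weights on the path from reader $b$, through a relay, to target $i$.

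Up to an overall sign, the vector $(\mathrm{sgn}\,\rho_{1b},\mathrm{sgn}\,\rho_{2b},\mathrm{sgn}\,\rho_{3b})$ has one of four types. Among the $8D$ readers of a rail, we can therefore find $D$ with a common type and with input weights of a common sign. Do this for each of the five rails. Two of them give the same type, and these become the active rails.

Keep the $D$ selected readers of the first active rail, numbered $1,\dots,D$, and one selected reader of the second, numbered 0. Switch off all other readers of the stage. There are now signs $\alpha_i$ and $\beta_b$ such that
$$\mathrm{sgn}\,\rho_{ib}=\alpha_i\beta_b\qquad(1\le i\le3,\ 0\le b\le D). \tag{4}$$

*Step 3: one stage.* Let $z\in\mathbf R^2$ denote the outputs of the active rails of a stage. Let $G(z)\in\mathbf R^2$ be what the stage sends to targets 1 and 2, and let $R(z)$ be what it sends to the output unit. Let $Z\subset\mathbf R^2$ be any nonempty open set.

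We claim that the offsets of the readers and of the relays feeding rails can be fixed so that the following holds. There are sets $Z_p\subset Z$, indexed by $p\in\{\pm1\}^q$, and a nonempty open set $Y\subset\mathbf R^2$, such that:

- (a) $G(Z_p)\supset Y$ for every $p$;
- (b) for each $j\le q$, there are offsets of the output relays and a constant $r_j$ for which $p_j(R-r_j)>0$ on $Z_p$, for every $p$.

Apply Lemma 12 to the readers that were kept. Consider a relay from reader $b$ to target $i$, with incoming weight $\omega$ and outgoing weight $\omega'$. Give it the offset $\phi_{ib}-\omega\sigma_\infty$, so that it contributes $\omega'\sigma(\phi_{ib}+\omega(h_b-\sigma_\infty))$. Subtract the constant $\omega'\sigma(\phi_{ib})$ and divide by $\varepsilon$. Since $\sigma$ is $C^1$, the result tends in $C^1(B)$ to $\rho_{ib}\sigma'(\phi_{ib})g_b$.

Given finitely many positive numbers $\mu_{ib}$, we can choose the $\phi_{ib}$ so that $|\rho_{ib}|\sigma'(\phi_{ib})=\gamma\mu_{ib}$. Here $\gamma\ne0$ is small, and its sign is fixed in advance by $\sigma$. By (4), the signal sent to target $i$, shifted by a constant and divided by $\alpha_i\gamma\varepsilon$, tends in $C^1(B)$ to
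$$\sum_{b=0}^D\mu_{ib}\beta_bg_b. \tag{5}$$
Thus each target can receive any positive combination of the same $D+1$ functions.

Index the $D$ points supplied by Lemma 12 by $p\in\{\pm1\}^q$, and put
$$P=M\beta_0g_0+\sum_{b=1}^D\beta_bg_b.$$
Since $g_0'\neq0$, for large $M$ there are interior points $\zeta^p$ of $B$, with these $D$ points as their first coordinates, at which $P$ has one common value $P_0$.

Choose $Q\in V$ with simple zeros at these first coordinates. For each $j\le q$, choose $Q_j\in V$ such that $\alpha_3\gamma Q_j(\zeta^p)$ has sign $p_j$ for all $p$. Multiply $Q$ and the $Q_j$ by a small positive number. Then $P$, $P+Q$ and $P+Q_j$ all have the form (5), up to additive constants. Send $P$ to target 1 and $P+Q$ to target 2. In the $j$th setting of the output relays, send $P+Q_j$ to target 3.

Choose a small closed disc $B_p\subset B$ about each $\zeta^p$, on which $\alpha_3\gamma(P+Q_j-P_0)$ has sign $p_j$ for all $j$. The map $H=(P,P+Q)$ takes the value $(P_0,P_0)$ at every $\zeta^p$. Its Jacobian determinant there is $-M\beta_0g_0'Q'$, which is nonzero. The inverse function theorem is stable under $C^1$-small perturbations. So there is a neighbourhood of $(P_0,P_0)$ contained in $\tilde H(B_p)$ for every $p$ and every $\tilde H$ sufficiently close to $H$ in $C^1(B)$.

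Now go far enough along the sequence in Lemma 12, and let $Z_p$ be the image of $B_p$ in $Z$. Undoing the shifts and scalings gives (a) and (b).

*Step 4: joining the stages.* As $y$ varies, the outputs of the active rails of stage 1 cover a nonempty open set $Z^1$. Given $Z^l$, apply Step 3 to stage $l$ to obtain sets $Z^l_p$ and $Y^l$. Choose the offsets of the next active rails so that they move some point of $Y^l$ to a pair of arguments at which $\sigma'\ne0$. The outputs that these rails produce from $Y^l$ then contain a nonempty open set $Z^{l+1}$.

By (a), every point of $Z^{l+1}$ has a preimage in each of the sets $Z_p^l$. Let $s=(p^1,\dots,p^T)\in\{\pm1\}^{qT}$. Start from a point of $Z^T_{p^T}$ and take preimages backwards. This gives a vector $y(s)$ for which the active rails of stage $l$ have outputs in $Z^l_{p^l}$, for every $l$.

For each pair $(l,j)$, define an offset vector as follows. Keep all the offsets fixed so far. Put the output relays of stage $l$ in their $j$th setting, and switch off the output relays of the other stages. Use the offset of the output unit to cancel $r_j$ and the constants arriving from the other stages. Any remaining offsets are arbitrary. The output relays do not influence the rails, so by (b) the output at $y(s)$ has sign $p^l_j$. This proves (3). $\square$

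### 4.2 Small Weights and Small Inputs

The preceding proof uses large control inputs to compensate for weights that we cannot choose. Near the origin we can choose the relative sizes of the weights. Neither large inputs nor special wiring is then needed.

By a *polynomial network* we mean a layered network in which each hidden unit has its own polynomial activation. The *cost* of a layer is the sum, over its units, of one plus the degree. The next lemma is the familiar approximation of polynomials by differences [Leshno *et al.* 1993, Koiran and Sontag 1997], with step sizes that decrease from layer to layer.

**Lemma 13** *Let $\sigma$ be analytic and not a polynomial on an interval about $0$, and let $\varepsilon>0$. Suppose that a polynomial network with layers of cost at most $w$ strictly shatters $N$ points. Then so does the fully connected $\sigma$-network of width $w$ with the same depth and number of inputs, with all weights and input coordinates in $(-\varepsilon,\varepsilon)$.*

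**Proof.** Choose $b$ in that interval with $|b|<\varepsilon/2$ and $\sigma^{(r)}(b)\ne0$ for every $r\ge0$. As $\delta\to0$,
$$\frac{1}{\delta^r\sigma^{(r)}(b)}\sum_{j=0}^r(-1)^{r-j}\binom rj\sigma(b+j\delta t)\to t^r$$
uniformly for bounded $t$. So a unit of degree $D$ in layer $l$, with argument $t$, can be replaced by a linear combination of the $D+1$ units $\sigma(b+j\delta_lt)$, $0\le j\le D$. The coefficients of the combination are absorbed into the next layer. On the finitely many inputs and weight vectors involved, all signs are preserved once every $\delta_l$ is small enough.

Scale the inputs into $(-\varepsilon,\varepsilon)$, compensating in the first layer. The incoming weights of layer $l$, and the differences between its offsets and $b$, are $\delta_l$ times quantities fixed by earlier choices. Choosing $\delta_1,\delta_2,\dots$ in turn makes all of them small. Finally, multiply the output weights and offset by a small positive constant. $\square$

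**Theorem 14** *Let $\sigma$ be as in Lemma 13. Consider the fully connected layered network with $w\ge200$ inputs and $L\ge4$ hidden layers of width $w$. If its weights and inputs are confined to any neighbourhoods of the origin, its VC-dimension is at least $c\,w^2L^2\log w$. Since $W=\Theta(w^2L)$, this is $\Omega(WL\log(W/L))$.*

**Proof.** Put $m=\lfloor w/100\rfloor$, $q=\lfloor\log_2m\rfloor$ and $T=\lfloor L/4\rfloor$. We build a polynomial network. Identity units carry values forward, and two squaring units form a product. The points to be shattered are the $m^2qT^2$ tuples $(e,e',e'',t,u)$, where $e,e'\in\mathbf R^m$ and $e''\in\mathbf R^q$ are standard basis vectors and $t,u\in\{1,\dots,T\}$.

Starting from $y=0$, the first $T$ layers perform the updates
$$y\leftarrow ty+\sum_{i=1}^m e_i\,(M_\tau e')_i,\qquad\tau=1,\dots,T,$$
where the $M_\tau$ are adjustable $m\times m$ matrices. For each pair $(e,e')$, the result is an arbitrary polynomial in $t$ of degree less than $T$. So we can prescribe $y$ independently at all triples $(e,e',t)$.

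Let $C(y)=2y^2-1$, and write $C^r$ for its $r$th iterate. The map $C$ takes each of $(-1,0)$ and $(0,1)$ onto $(-1,1)$. Hence the numbers $C^r(y)$, $0\le r<qT$, can be given any strict signs by the choice of $y$.

Starting from $y_1=y$ and $(S,P)=(0,1)$, use three layers for each $l=1,\dots,T$. The first computes $C^j(y_l)$ for $0\le j\le q$, the last of which is $y_{l+1}$. The second computes $\beta_l=\sum_{j=1}^qe''_jC^{j-1}(y_l)$. The third performs the update
$$(S,P)\leftarrow\big((u-l)S+\beta_lP,\ (u-l)P\big).$$
The output is the final value
$$S=\sum_{l=1}^T\beta_l\prod_{l'\ne l}(u-l').$$
This equals $\beta_u$ times a nonzero number that depends only on $u$. All the tuples are therefore strictly shattered.

Each layer carries at most $3m+6$ values, at cost 2 each. It also forms either at most $m+1$ products, at cost 6 each, or the iterates of $C$, at total cost at most $3m+1$. Its cost is thus at most $100m\le w$. Any remaining layers carry $S$ forward, and Lemma 13 completes the proof. $\square$

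## 5 Conclusions

Confining the weights of a smooth network to a small open set need not bring its VC-dimension down to the number of parameters. On unrestricted inputs, one architecture has quadratic VC-dimension in every open set of weights. For the admissible piecewise polynomial activations, this is the largest order possible even with no restriction on the weights. Ordinary two layer tanh networks and gaussian radial basis functions keep a VC-dimension of order at least $W\log k$ wherever boundaries exist, provided they have at least $2k$ unrestricted inputs. Near the origin, deep fully connected networks with a nonpolynomial analytic activation reach the quadratic bound even on arbitrarily small inputs.

Our bounds for arbitrary open sets all use large inputs. We do not know whether a quadratic bound is possible when the weights and the inputs are both confined to arbitrary open sets. We also do not know whether the sparse wiring of Definition 9 can be replaced by fully connected layers. This does not follow by adding connections, since an open set may prevent the added weights from being zero.
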